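# A Short Proof of Universality for Random Walk Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A **random walk neural network (RWNN)** predicts a property of a graph from an anonymized record of a random walk. Kim et al. (2025a) proved that RWNNs approximate in probability every invariant function on graphs of bounded size and, if the walk restarts, on balls of an infinite graph. We give one short, self-contained proof of both statements, with the same conditions on the walk length. It consists of a pair of graph inclusions and an elementary tail bound, which replaces the original hitting-time analysis. The same bound gives local cover times whose dependence on the maximum degree is optimal up to a logarithm.

## 1 Introduction

Standard message passing networks cannot separate graphs that the Weisfeiler–Lehman test confuses (Xu et al., 2019), but randomized networks can (Abboud et al., 2021). RWNNs obtain their randomness from a walk on the input. The main theorem of Kim et al. (2025a, Theorems 3.2 and 3.4) states that an RWNN approximates any invariant function with failure probability below $\delta$, once the walk length exceeds the cover time divided by $\delta$.

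The original proof has two parts. The first decodes the graph from the record and applies Markov's inequality. The second, which is much longer, shows that a restarting walk covers a ball in finite expected time, so that a suitable length exists (their Theorem 2.5). It requires the walk to cover the ball in depth-first order, which calls for hitting times between pairs of vertices. These are bounded by discarding null sets, splitting trajectories according to whether they pass through the root, and applying Wald's identity to excursions of random length.

**Contributions.** We impose no order on the covering, so we need no pairwise hitting times. We cut time into blocks of fixed length, so we need neither Wald's identity nor a prior proof that hitting times are almost surely finite. What remains is one observation: *whatever has happened so far, the walk can return to its start and go straight to any given target.* It applies equally to random restarts, periodic restarts, and finite graphs without restarts.

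We keep the decoding idea of the first part and treat graphs and balls together. The proof (Appendices A.1.2 and A.1.3) uses no outside result beyond the union bound and Markov's inequality. Table 1 compares the two proofs.

*Table 1: Ingredients and bounds. The bounds are for uniform walks with maximum degree $\Delta$, with the radius $r$ and the restart rule fixed.*

| | Kim et al. (2025a) | This paper |
|---|---|---|
| Covering a finite graph | Cited cover time theorems | Equation (2) |
| Covering a ball | Two hitting-time lemmas and a depth-first tour | Equation (2) |
| Local vertex cover time (random; periodic restarts) | $O(\Delta^{3r})$; $O(\Delta^{2r})$ | $O(\Delta^{r}\log\Delta)$ |
| Local edge cover time (random; periodic restarts) | $O(\Delta^{4r+1})$; $O(\Delta^{3r+1})$ | $O(\Delta^{r+1}\log\Delta)$ |

## 2 Random Walk Neural Networks

We recall the model of Kim et al. (2025a). Graphs are simple, undirected and connected, with finite degrees. The ball $B_r(v)$ is the subgraph induced by the vertices within distance $r$ of $v$, rooted at $v$. An RWNN has three components.

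1. **Random walk.** This is a random sequence $v_0,v_1,\dots$ in which each step is a *move* to a neighbor or a *restart* at $v_0$. On the one-vertex graph it stays in place.
2. **Recording function.** Vertices are named $1,2,\dots$ in order of first visit. Under *anonymization*, the record $\mathbf z$ lists the names of $v_0,\dots,v_l$ and flags the restarts, so it records every edge traversed by a move. With *named neighbors*, each move also records, in order of name, all unrecorded edges from the vertex it reaches to vertices already named.
3. **Reader.** A network $f_\theta$ outputs $X_\theta=f_\theta(\mathbf z)\in\mathbb R$.

The set $Z_l$ of possible records of $l$ steps is finite, since each step writes a flag and at most $l+1$ names from $\{1,\dots,l+1\}$. As in the original proof, the reader is *sufficiently powerful* if it can uniformly approximate every function on $Z_l$, for every $l$. This only asks for finite interpolation. For example, if records are encoded as distinct reals, a piecewise linear interpolant is a ReLU network with one hidden layer.

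### 2.1 Graph-Level Tasks

An input is a graph $G$ with at most $n$ vertices, and the start $v_0$ may be random. The goal is to approximate $\phi(G)$, where $\phi$ is real-valued and invariant under isomorphism. We set $r=n$ and $B=G$. Then $B=B_r(v_0)$ for every start, and $\phi$ is a function of this ball that ignores the root.

Although the universality proof does not use it, we also record that the model is invariant.

**Proposition 2.1.** *If an isomorphism $G\to G'$ preserves the law of $v_0$ and the conditional law of each step given the past, then $X_\theta$ has the same law on $G$ and $G'$, for every $\theta$.*

The hypothesis holds for a uniform start and any step rule defined through adjacency, degrees and distances.

### 2.2 Vertex-Level Tasks

Here we fix a possibly infinite graph $G$ and a radius $r\ge1$. An input is a vertex $v$, the walk starts at $v_0=v$, and $B=B_r(v)$. The goal is to approximate $\phi(B)$, where $\phi$ is invariant under root-preserving isomorphism.

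The walk restarts either with probability $\alpha\in(0,1)$ at each step, independently of the past, or with period $k$, meaning after every $k$ moves. Appendix A.2 discusses variants of these conventions.

### 2.3 Cover Times

The *targets* are the edges of $B$ under anonymization alone, and the vertices of $B$ with named neighbors. We put $s=r+1$ in the first case and $s=r$ in the second. A vertex is *hit* when it is visited, and an edge when a move traverses it.

Let $T$ be the first time by which all targets have been hit. The *cover time* $C(B)$ is $\mathbb E[T]$, maximized over the start in graph-level tasks. It is the edge cover time $C_E$ in the first case and the vertex cover time $C_V$ in the second.

To bound it, we assume that for some $\rho>0$,

$$
\text{given the past, a move from a vertex of } B \text{ goes to each neighbor with probability at least } \rho. \tag{1}
$$

If the vertices of $B$ have degree at most $\Delta$ in $G$, and moves are proportional to weights in $[w,W]$ with $w>0$, we can take $\rho=w/(W\Delta)$. This includes uniform, minimum degree local rule and node2vec walks. It also includes every positive invariant conductance on graphs with at most $n$ vertices, since such a conductance takes finitely many values.

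**Theorem 2.2.** *Fix the start, assume (1), and let $m\ge1$ be the number of targets. Define $b$ and $p$ as follows.*

| Walk | $b$ | $p$ |
|---|---|---|
| Graph-level, no restarts | $n+s$ | $\rho^{n+s}$ |
| Restart probability $\alpha$ | $1+s$ | $\alpha(1-\alpha)^s\rho^s$ |
| Restart period $k\ge s$ | $k+s$ | $\rho^s$ |

*Then, for every integer $j\ge0$,*

$$
\mathrm{Prob}[T>jb]\le m(1-p)^j,\qquad\text{and hence}\qquad \mathbb E[T]\le mb/p. \tag{2}
$$

A ball is finite, so the uniform walk satisfies (1) on it even if $G$ has unbounded degrees. Theorem 2.2 therefore contains Theorem 2.5 of Kim et al. (2025a).

## 3 Analysis

### 3.1 Expressive Power

A record describes a renamed subgraph of $G$. From time $T$ on, this subgraph contains $B$, so the reader can cut out the ball and look up its value. We use the notion of approximation from Abboud et al. (2021).

**Definition 3.1.** An RWNN is *universal in probability* if, for every invariant $\phi$ and all $\epsilon,\delta>0$, some $l$ and $\theta$ satisfy

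$$
\mathrm{Prob}\big[\,|\phi(B)-X_\theta|<\epsilon\,\big]>1-\delta\quad\text{on every input.} \tag{3}
$$

**Theorem 3.2 (main theorem).** *Consider a graph-level or vertex-level task and a sufficiently powerful reader. Let $\phi$ be invariant and let $\epsilon,\delta>0$.*

*(a) For any law of the walk, some $\theta$ satisfies (3) if either of the following holds:*

- *the record uses anonymization, and $l>C_E(B)/\delta$ on every input;*
- *the record also uses named neighbors, and $l>C_V(B)/\delta$ on every input.*

*(b) Suppose that (1) holds with one $\rho$ for all inputs. Then such an $l$ exists, and the RWNN is universal in probability, in both of the following settings:*

- *graph-level tasks without restarts;*
- *vertex-level tasks on a graph of bounded degree, with any restart probability $\alpha\in(0,1)$ or any period $k\ge r+1$.*

Part (a) is Theorems 3.2 and 3.4 of Kim et al. (2025a), and part (b) shows that their length conditions can be met. Their proof also uses a finite maximum degree, although their main text mentions only local finiteness. This assumption cannot be dropped.

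**Proposition 3.3.** *On a graph of unbounded degree, no RWNN with either recording function is universal in probability for vertex-level tasks.*

### 3.2 Walk Length

Theorem 3.2 needs only the crude mean bound in (2). The tail bound gives more.

**Corollary 3.4.** *Fix $r$, and fix $\alpha\in(0,1)$ or $k\ge r+1$. For the uniform walk with restarts on a graph with degrees at most $\Delta$, where $\Delta\ge3$,*

$$C(B)=O(\Delta^s\log\Delta).$$

*For $\delta<1$ and a sufficiently powerful reader, a length $l=O(\Delta^s\log(\Delta/\delta))$ suffices for (3). Conversely, some balls have $C(B)=\Omega(\Delta^s)$.*

## 4 Related Work

**Universality from walks.** Reconstruction of balls from anonymous walks goes back to Micali and Zhu (2016). The universality theorem, the invariance statement, and the reduction by decoding and Markov's inequality are due to Kim et al. (2025a). Kim et al. (2025b) extend the cover time approach to knowledge graphs. Ito et al. (2025) cover the edges of a sparse graph with logarithmically many random searches. Tichelman et al. (2026) aggregate many short walks so that every edge is witnessed, which is close in spirit to our blocks. These three later results concern other architectures on finite graphs.

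**Cover times and restarts.** Repeating a trial in blocks of fixed length is a textbook device (Williams, 1991, §10.11; Levin et al., 2009, Lemma 1.13), as is a union bound over targets. We claim neither as new. The probability of following a shortest path after a restart already appears inside the hitting-time lemma of Kim et al. (2025a), who credit McNew (2013) and Zuckerman (1991). Our contribution is to show that this estimate, applied in fixed blocks, makes the rest of that analysis unnecessary. Linn and Lawley (2024) obtain asymptotic moments of cover times under frequent resetting, by inclusion–exclusion over hitting times.

## 5 Conclusion

Universality of RWNNs follows from two facts. The record of a covering walk determines the ball, and each block of steps hits a given target with probability bounded below. The same argument handles both task levels, both recording functions and both restart rules.

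## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. In *IJCAI*, 2021.

R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In *FOCS*, 1979.

M. Ito, D. Koutra, and J. Wiens. Random search neural networks for efficient and expressive graph learning. In *NeurIPS*, 2025. arXiv:2510.22520.

J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, and S. Hong. Revisiting random walks for learning on graphs. In *ICLR*, 2025a. arXiv:2407.01214.

J. Kim, X. Huang, K. Olejniczak, K. Min, M. Bronstein, S. Hong, and İ. İ. Ceylan. Flock: A knowledge graph foundation model via learning on random walks. arXiv:2510.01510, 2025b.

D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

S. Linn and S. D. Lawley. Cover times with stochastic resetting. arXiv:2406.12154, 2024.

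N. McNew. Random walks with restarts, 3 examples, 2013.

S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Appl. Math.*, 200:108–122, 2016.

L. Tichelman, X. Huang, J. Kim, and İ. İ. Ceylan. To learn is to wander: Learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

D. Zuckerman. On the time to traverse all edges of a graph. *Inf. Process. Lett.*, 1991.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 2.1 (Section 2.1)

By the chain rule, a walk and its image under the isomorphism are equally likely. They also have the same record, since a record depends only on the restart flags and on which pairs $v_i,v_j$ are equal or adjacent. ∎

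#### A.1.2 Proof of Theorem 2.2 (Section 2.3)

Fix a target, either a vertex $x$ or an edge $xy$. Its *route* is a shortest path from $v_0$ to $x$, followed in the edge case by the move $x\to y$. The route has at most $s$ moves, each from a vertex of $B$.

Given any past, the walk returns to $v_0$ and completes the route within $b$ further steps with probability at least $p$:

- **No restarts.** It takes a shortest path to $v_0$ and then the route. This prescribes at most $n+s$ moves, each of conditional probability at least $\rho$.
- **Random restarts.** It restarts, unless it is already at $v_0$. The restart has probability $\alpha$, and each move of the route has conditional probability at least $(1-\alpha)\rho$.
- **Periodic restarts.** It waits at most $k$ steps for a period to begin. The next $s\le k$ steps are moves, and each move of the route has conditional probability at least $\rho$.

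Conditioning successively at times $0,b,\dots,(j-1)b$ shows that the target has not been hit by time $jb$ with probability at most $(1-p)^j$. A union bound over the $m$ targets gives the tail bound, and then

$$
\mathbb E[T]\le b\sum_{j\ge0}\mathrm{Prob}[T>jb]\le mb/p. \qquad\blacksquare
$$

#### A.1.3 Proof of Theorem 3.2 (Section 3.1)

**(a)** For a record $\mathbf z$, let $H$ be the graph formed by its names and recorded edges. Let $D(\mathbf z)$ be the ball of radius $r$ around the name $1$ in $H$. Set $F(\mathbf z)=\phi(B')$ if $D(\mathbf z)$ is isomorphic to the ball $B'$ of some input, and $F(\mathbf z)=0$ otherwise. This is well defined because $\phi$ is invariant. Choose $\theta$ with $|f_\theta-F|<\epsilon$ on $Z_l$.

Now take any input and any walk with $T\le l$. Identifying visited vertices with their names, we have

$$
B\subseteq H\subseteq G .
$$

The second inclusion holds because only edges of $G$ are recorded. The first is immediate when the targets are edges. With named neighbors, every vertex of $B$ is visited, and each edge of $B$ is recorded by the move that first reaches its later endpoint.

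Since $H\subseteq G$ and $B$ is induced, $D(\mathbf z)\subseteq B$. Since $B\subseteq H$ and $B$ contains a path of length at most $r$ from $v_0$ to each of its vertices, $B\subseteq D(\mathbf z)$. Thus $F(\mathbf z)=\phi(B)$ whenever $T\le l$, and Markov's inequality gives

$$
\mathrm{Prob}\big[\,|\phi(B)-X_\theta|\ge\epsilon\,\big]\le\mathrm{Prob}[T>l]\le C(B)/l<\delta. \tag{4}
$$

**(b)** Let $\Delta$ bound the degrees, with $\Delta=n$ at the graph level. A ball has at most $(\Delta+1)^r$ vertices, so $m\le(\Delta+1)^s$. The one-vertex graph has $T=0$. On every other input, (2) gives $C(B)\le(\Delta+1)^s\,b/p$, a finite bound that does not depend on the input. ∎

#### A.1.4 Proof of Proposition 3.3 (Section 3.1)

The invariant function $\phi(B)=|V(B)|$ is unbounded. For any $l$ and $\theta$, the reader is bounded on the finite set $Z_l$. On some input the error is therefore at least $1$ for every walk, so (3) fails with $\epsilon=1$ and $\delta=1/2$. ∎

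#### A.1.5 Proof of Corollary 3.4 (Section 3.2)

With $\rho=1/\Delta$ we have $b=O(1)$, $1/p=O(\Delta^s)$, and $m\le M:=(\Delta+1)^s$. Let $J=\lceil(\ln M)/p\rceil$, so that $M(1-p)^J\le1$. Bounding the first $J$ tail probabilities by $1$ and the rest by (2) gives

$$
\mathbb E[T]\le b\sum_{j\ge0}\mathrm{Prob}[T>jb]\le b\,(J+1/p)=O(\Delta^s\log\Delta).
$$

For $l=b\lceil\ln(M/\delta)/p\rceil$, Equation (2) and $1-p<e^{-p}$ give $\mathrm{Prob}[T>l]<\delta$. The first inequality of (4), which holds for every $l$, then gives (3).

For the lower bound, take the complete $(\Delta-1)$-ary tree of depth $r$, join every two sibling leaves, and attach an infinite path to one leaf. All degrees are at most $\Delta$. The ball of radius $r$ around the root has at least $(\Delta-1)^r$ other vertices and at least $(\Delta-1)^r(\Delta-2)/2$ edges. Each step hits at most one new target, so $T=\Omega(\Delta^s)$ for every walk. ∎

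### A.2 Conventions and Limitations

**Conventions.** If edges must be covered in both directions, take directed edges as the targets. All proofs are unchanged.

Our period of $k$ moves follows the proof of Theorem 2.5 in Kim et al. (2025a). Their pseudocode instead counts the restart among the $k$ steps, which is our period $k-1$. Under that convention, our condition for edge targets reads $k\ge r+2$, and this is necessary whenever two vertices at distance $r$ from the root are adjacent. Their pseudocode also forbids a random restart at the first step or directly after a restart. This does not affect Appendix A.1.2, which asks for a restart only away from $v_0$.

**Limitations.** Without restarts, the bound (2) serves only to prove finiteness. Polynomial lengths for uniform walks follow by inserting the bounds of Aleliunas et al. (1979) or Zuckerman (1991) into Theorem 3.2(a), as in the original paper. Non-backtracking walks are covered by Theorem 3.2(a) but not by Theorem 2.2, since they violate (1). The original finiteness theorem, stated for uniform walks, does not cover them either.
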